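# A Multiscale Varying Coefficient Head Targets Itself: Minimax Dose-Response Curves from One Pass over Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of the average dose-response function (ADRF) rest on two beliefs: the dose needs a special place in the architecture, and double robustness needs a fitted propensity model. We examine both. We put a linear varying coefficient head with a multiscale spline basis on any fixed bounded representation, run one pass of stochastic gradient descent (SGD) on the squared loss, and average the predictions. Assume overlap and $s$ bounded derivatives in the dose. Suppose the representation approximates the outcome regression and its $s$-th dose derivative with exponent $\alpha$, and the inverse propensity with exponent $\beta$. Then the $L^2$ error of the curve is $O(n^{-s/(2s+1)}+n^{-(\alpha+\beta)})$, with an extra logarithm when the two terms coincide. Either exponent may be zero, so this plug-in estimator is doubly robust although it never fits a propensity. Apart from that logarithm, the rate is minimax over this class.

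Structure and training both matter. Separate polynomial heads on blocks of doses can lose a power of $n$, however they are trained. With Gaussian covariates of dimension $d\gg n$, every bounded rotation invariant learner that concatenates dose and covariates returns a nearly flat curve in expectation. Finally, for $s\ge2$, exact minimization of our own loss can have error at least of order $n^{-1/3}$ for every weight decay, where one pass attains $n^{-s/(2s+1)}$.

## 1 Introduction

The ADRF gives the mean outcome of a population at each level of a continuous treatment. Estimating it from observational data requires adjustment for confounders, and neural networks are a common choice when the confounders are complex.

Nie, Ye, Liu and Nicolae (2021) asked how the structure and training of a network should be adapted to this task. For the structure they proposed VCNet, whose weights are spline functions of the dose. They argued that concatenating the dose with other inputs can lose it, and that the blockwise heads of DRNet (Schwab et al., 2020) ignore continuity. For the training they proposed functional targeted regularization, which corrects the outcome model with a fitted propensity. With two derivatives, they proved the rate $n^{-1/3}\sqrt{\log n}+r_1r_2$, where $r_1,r_2$ are sup-norm errors of the fitted models. That theorem concerns an exact minimizer over classes of Rademacher complexity $O(n^{-1/2})$. It does not use the varying coefficient structure, so it does not say what the structure gains.

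Our first contribution is to show that the structure can perform the targeting itself. We take a linear varying coefficient head on fixed bounded features, scale its spline basis level by level, and train it for one pass. Under overlap and smoothness in the dose, the uncorrected plug-in curve has error

$$n^{-s/(2s+1)}+n^{-(\alpha+\beta)},$$

up to a logarithm when the exponents agree (Theorem 1). The second term is a product of *approximation* errors. It involves the full sample size $n$, because the head shares its confounding adjustment across doses. If the features represent the inverse propensity, the curve converges at the rate of a randomized trial, even when the outcome depends on the covariates in a way that cannot be learned. No estimator has a better rate over this class, apart from that logarithm (Theorem 2).

Our second contribution is to prove that the natural alternatives fail. On a one-hot representation, plug-in estimators with separate polynomial heads lose a power of $n$ whenever $0<\alpha+\beta<1/2$ (Theorem 3). With Gaussian covariates and $d\gg n$, concatenation loses the treatment under any rotation invariant training with bounded predictions (Theorem 4). For $s\ge2$, there are laws on which fitting our head to convergence loses a power of $n$, even with the best weight decay (Theorem 5).

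**Notation.** We write $\mathbb E_Xf(t)=\int f(t,x)\,dP_X(x)$, and $\mathbb P_n$ for the empirical measure. The symbol $\|\cdot\|$ denotes a Hilbert norm. For functions it is the norm of $L^2(dt)$, $L^2(P_X)$ or $L^2(dt\,dP_X)$, as appropriate. The norm $\|\cdot\|_P$ uses the joint law of dose and covariates. We set $\operatorname{Risk}(\hat\psi)=(\mathbb E\|\hat\psi-\psi\|^2)^{1/2}$. In upper bounds, $\lesssim$ hides constants depending only on the parameters $s,c,c_0,\alpha,\beta$ introduced below.

## 2 Problem Statement and Background

We observe i.i.d. copies $(Y_i,T_i,X_i)$, $i\le n$, of an outcome, a dose in $[0,1]$ and covariates in a space $\mathcal X$. Write $V_i=(T_i,X_i)$. Let $\mu(t,x)=\mathbb E(Y\mid T=t,X=x)$, let $\pi(t\mid x)$ be the conditional density of the dose, and let $w=1/\pi$. Without unmeasured confounding, the ADRF is $\psi=\mathbb E_X\mu$. Fix an integer $s\ge1$ and put

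$$\nu=\frac{s}{2s+1}.$$

**Assumption 1.** We have $1/c\le\pi\le c$ and $\operatorname{Var}(Y\mid T,X)\le c$. For every $x$, the functions $\mu(\cdot,x)$ and $w(\cdot,x)$ have continuous derivatives of orders $0,\dots,s$ bounded by $c$.

A *trunk* is a map $z$ from $\mathcal X$ to the unit ball of a separable Hilbert space. It may be a network trained on independent data, a set of random features, or a kernel feature map. For $g\in L^2(P_X)$ define

$$D_N(g)^2=\inf_\theta\Big\{\|g-\langle\theta,z\rangle\|^2+\|\theta\|^2/N\Big\}.$$

**Assumption 2.** There are $\alpha,\beta\in[0,1/2]$ such that, for all $t$ and all $1\le N\le n$,

$$D_N(\mu(t,\cdot))\le cN^{-\alpha},\qquad D_N(\partial_t^s\mu(t,\cdot))\le cN^{-\alpha},\qquad D_N(w(t,\cdot))\le cN^{-\beta}.$$

Let $\mathcal P_n$ be the class of laws satisfying both assumptions. Let $\mathcal P_\infty\subset\mathcal P_n$ be the class in which Assumption 2 holds for all $N\ge1$.

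**Remark 1.** An exponent $0$ adds nothing to Assumption 1, so that nuisance may depend arbitrarily on $x$. The exponent $1/2$ holds for functions that are linear in $z$ with coefficients of bounded norm. We assume nothing further about $P_X$, the dimension, or the spectrum of the features.

## 3 The Multiscale Varying Coefficient Structure

### 3.1 The Prediction Head

Let $\mathcal S_j$ be the space of $C^{s-1}$ splines of degree $s$ on $2^j$ equal intervals, and let $\mathcal S_{-1}=\{0\}$. Let $(\varphi_{jk})_k$ be an orthonormal basis of the orthogonal complement of $\mathcal S_{j-1}$ in $\mathcal S_j$. Put

$$n_j=n\,2^{-j(2s+1)},\qquad J=\max\{j:n_j\ge1\}.$$

Our basis is

$$\Phi(t)=\Big(\sqrt{c_0}\;2^{-j(s+1/2)}\varphi_{jk}(t)\Big)_{0\le j\le J,\;k}\in\mathbb R^L,\qquad L\asymp n^{1/(2s+1)}.$$

The constant $c_0>0$ depends only on $s$ and is chosen so that $\|\Phi(t)\|\le1$. The head is

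$$\langle A\Phi(t),z(x)\rangle=\langle A,\phi(t,x)\rangle,\qquad \phi(t,x)=z(x)\otimes\Phi(t).$$

This is a VCNet layer with weights $\theta(t)=A\Phi(t)$. Only the choice of basis is special.

### 3.2 Training

We allow the head to be added to another network, whose state $f_i$ is computed from observations $1,\dots,i-1$. The basic case is $f_i=0$. Starting from $A_1=0$, set

$$\mu_i=f_i+\langle A_i,\phi\rangle,\qquad A_{i+1}=A_i+\big(Y_i-\mu_i(V_i)\big)\phi(V_i).\tag{1}$$

The estimator is

$$\hat\psi(t)=\frac1n\sum_{i=1}^n\mu_i(t,X_i).\tag{2}$$

It uses no penalty, propensity model or second smoothing stage, and it does not depend on $\alpha$ or $\beta$.

## 4 Targeting without Targeted Regularization

### 4.1 The Implicit Doubly Robust Estimator

Targeted regularization makes residuals orthogonal to the functions $g(t)/\hat\pi(t\mid x)$, where $g$ is a spline. Summing (1) gives

$$\frac1n\sum_i\big(Y_i-\mu_i(V_i)\big)\phi(V_i)=\frac{A_{n+1}}n,$$

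and Lemma 1 shows that $\|A_{n+1}\|=O_p(\sqrt n)$ when the $f_i$ are bounded. So the residuals are nearly orthogonal to products of splines and features. Such products approximate $g/\pi$ when the trunk approximates $1/\pi$. Each residual is also computed before its observation is used, so the orthogonality carries over to the population.

To make this exact, let $SA=\langle A,\phi\rangle$, with adjoint $S^*e=\mathbb E[e(V)\phi(V)]$. *Population descent with targets $y_i$* is the recursion

$$B_1=0,\qquad e_i=y_i-SB_i,\qquad B_{i+1}=B_i+S^*e_i.\tag{3}$$

Put $G_m=\sum_{l=0}^{m-1}(I-S^*S)^l$. Define the curve-valued weight $H_m(v)=\mathbb E_XSG_m\phi(v)\in\mathcal S_J$. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations.

**Proposition 1.** *Let Assumption 1 hold, let the $f_i$ be bounded, and let $e_i$ follow (3) with targets $\mu-f_i$. Then*

$$\hat\psi-\psi=\frac1n\sum_{i=1}^n(\xi_i-\mathbb E_{i-1}\xi_i)-\frac1n\sum_{i=1}^n\mathbb E_Xe_i,\qquad \xi_i=\mu_i(\cdot,X_i)+H_{n-i}(V_i)\big(Y_i-\mu_i(V_i)\big).$$

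*Moreover, $\langle g,H_m(\cdot)\rangle=[I-(I-SS^*)^m](g/\pi)$ for every $g\in L^2[0,1]$.*

Thus $\xi_i$ is an augmented inverse weighting score. Its weight results from $n-i$ steps of population descent towards the true inverse propensity. The algorithm never computes this weight.

### 4.2 Convergence Rate for the Whole ADRF

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $f_i=0$. If $\alpha+\beta\ne\nu$, then*

$$\operatorname{Risk}(\hat\psi)\lesssim n^{-\nu}+n^{-(\alpha+\beta)}.$$

*If $\alpha+\beta=\nu$, then $\operatorname{Risk}(\hat\psi)\lesssim n^{-\nu}\log n$.*

*(b) Let the $f_i$ be updated in any way, with continuous dose derivatives of orders $0,\dots,s$ bounded by $c$. Put $r_n^2=n^{-1}\sum_i\mathbb E\|\mu-f_i\|^2$. Then*

$$\operatorname{Risk}(\hat\psi)\lesssim\begin{cases}n^{-\nu}+n^{-\beta}\,r_n^{1-\beta/\nu},&\beta<\nu,\\ n^{-\nu},&\beta>\nu.\end{cases}$$

*The same bounds hold for $\mathbb E_X(n^{-1}\sum_i\mu_i)$, the curve of the averaged network on the test population.*

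The main difficulty is that level $j$ of the head learns as though it had only $n_j$ observations. The finest level hardly adjusts for confounding at all. This is harmless if the residual is small at that level. However, multiplication by $\pi$ couples the levels and could move a large coarse residual into a fine level. Lemma 3 rules this out by showing that the residuals inherit the dose smoothness of their targets.

**Remark 2.** In part (b), the additional network may be deep, may learn its features jointly with the head, and need not converge. Its complexity in $x$ is unrestricted. Appendix B transfers part (a) to smooth deep VCNets with all weights trained, in the lazy regime.

**Remark 3.** Let $\mathcal X=[0,1]^d$ and let $z$ be the feature map of a Sobolev space of order $m>d/2$. Mollifying at scale $N^{-1/(2m)}$ gives $D_N(g)=O(N^{-a/(2m)})$ for $a$-Hölder $g$ with $0<a<m$, whatever $P_X$ is. Take $s=2$, and suppose $\mu$, $\partial_t^2\mu$ and $w$ are $a$-Hölder in $x$. With $m$ close to $d/2$, Theorem 1 gives the rate $n^{-2/5}$ as soon as $a>d/5$. The product of two estimation errors $n^{-a/(2a+d)}$ reaches that rate only when $a\ge d/3$.

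### 4.3 Optimality

A trunk *has an intercept* if $\langle\theta_0,z\rangle\equiv1$ for some $\theta_0$. In the lower bounds, $c$ and $n$ are sufficiently large, and $\gtrsim$ hides a positive constant independent of $n$ and of the estimator.

**Theorem 2.** *For every trunk with an intercept on an infinite covariate space,*

$$\inf_{\tilde\psi}\,\sup_{\mathcal P_n}\operatorname{Risk}(\tilde\psi)\gtrsim n^{-\nu}+n^{-(\alpha+\beta)},$$

*where the infimum is over all estimators.*

So when $\alpha+\beta\neq\nu$, no propensity head, targeted regularization or higher-order correction improves the rate of (2) over $\mathcal P_n$. We do not claim optimality over smaller classes, such as the Hölder balls of Remark 3.

## 5 Related Work

**Dose-Response Estimation.** Kennedy et al. (2017) regress a doubly robust pseudo-outcome on the dose. Bonvini and Kennedy (2022) add higher-order corrections localized around a dose. Both fit a treatment density. Kim and Wang (2026) obtain optimal rates without one, using two stages of kernel ridge regression. They cover weak overlap, which we do not, but they require a correctly specified outcome model. Theorem 1 allows arbitrary misspecification in $x$ and gives the full trade-off between the two nuisances.

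**Implicit Double Robustness.** For scalar effects, least squares and ridge imputation are known to act as weighting estimators (Robins et al., 2007; Bruns-Smith et al., 2023; Han and Ding, 2026). Products of approximation errors appear in Newey and Robins (2018); see also Gu et al. (2026). The telescoping identity of Section 4.1 is the gradient equilibrium of Angelopoulos et al. (2025). Kim et al. (2022) use residual orthogonality in place of propensity weighting, and van der Laan and Lendle (2014) perform explicit targeting online. What we add is the multiscale analysis of a whole curve, its sharp rate, and the separations of Section 6.

**Proof Techniques.** Averaged SGD for least squares is studied by Polyak and Juditsky (1992) and Dieuleveut and Bach (2016). We use their type of martingale expansion and the usual separation of label noise. Lemma 1 is a form of the loss bound of Cesa-Bianchi et al. (1996). Lemma 2 adapts superapproximation from finite element theory (Nitsche and Schatz, 1974).

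Theorem 2 is a structure-agnostic bound in the sense of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025). Its proof uses moment matching (Lepski et al., 1999), which Zeng et al. (2024) applied to discrete confounders. Ng (2004) introduced rotation invariance as a source of sample complexity lower bounds. Theorem 5 exploits the leverage bias of regression adjustment (Lei and Ding, 2021).

## 6 Comparison with Other Structures and Training

**Separate Heads.** Call an estimator *$h$-local* if it has the form $n^{-1}\sum_iF_i(t,X_i)$ or $\mathbb E_XF_1(t)$, with $|F_i|\le n$. Here each $F_i(t,\cdot)$ must be computed from the observations whose doses lie in a deterministic interval $I_t$ of length at most $h$. The plug-in curve of $K$ separately trained heads on equal blocks, with a fixed trunk and predictions so bounded, is $1/K$-local.

**Theorem 3.** *Let $z(x)=(1,\mathbf e_x)/\sqrt2$ be the one-hot trunk on $\mathcal X=\mathbb N$. Let $\gamma=\alpha+\beta$ and $\epsilon\in(0,1]$.*

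*(a) For $1/n\le h\le1$, every $h$-local estimator has $\sup_{\mathcal P_\infty}\operatorname{Risk}\gtrsim n^{-\epsilon}(nh)^{-\gamma}$.*

*(b) Suppose the $K$ separate heads are polynomials of a fixed degree in the dose and arbitrary in $x$. Then, for every $K$,*

$$\sup_{\mathcal P_\infty}\operatorname{Risk}\gtrsim n^{-s\gamma/(s+\gamma)-\epsilon}.$$

We have $s\gamma/(s+\gamma)<\min(\gamma,\nu)$ whenever $0<\gamma<1/2$. In that range, sharing across doses gains a power of $n$. Taking $h=1$ in (a) also shows that, for this trunk, the exponent $\alpha+\beta$ cannot be improved on the fixed class $\mathcal P_\infty$.

**Concatenation.** A learner on inputs $(t,x)\in\mathbb R^{1+d}$ is *rotation invariant* if applying one orthogonal map to all training and test inputs leaves the law of its prediction unchanged. This includes fully connected networks with i.i.d. centered Gaussian first-layer weights trained by SGD, at any depth, width and number of epochs (Ng, 2004). It does not include coordinatewise methods such as Adam.

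**Theorem 4.** *Let $X\sim N(0,I_d)$ with $d\ge4n$, and let the law of $(T,Y)$ given $X$ be arbitrary. Let a rotation invariant learner return $\tilde\mu$ with $|\tilde\mu|\le c$, and put $\tilde\psi=\mathbb E_X\tilde\mu$. Then, for a universal constant $C$,*

$$\sup_t\big|\mathbb E\tilde\psi(t)-\mathbb E\tilde\psi(0)\big|\le Cc\sqrt{n/d}.$$

*Consequently $\operatorname{Risk}(\tilde\psi)\ge\inf_{a\in\mathbb R}\|\psi-a\|-Cc\sqrt{n/d}$.*

When $d\gg n$, the treatment is therefore lost on every such law, even in a randomized trial with $\pi\equiv1$. In that trial any trunk with an intercept has $\beta=1/2$. Under Assumption 1, the estimator (2) then attains $n^{-\nu}$ in every dimension.

**Training to Convergence.** Keep our head, but fit it by

$$\hat A_\lambda=\arg\min_A\ \mathbb P_n(Y-\langle A,\phi\rangle)^2+\lambda\|A\|^2,\qquad \hat\psi_\lambda=\mathbb E_XS\hat A_\lambda.$$

**Theorem 5.** *Let $s\ge2$, $\alpha=0$ and $\beta=1/2$. There are a trunk, a constant $c'>0$ and a sequence of laws in $\mathcal P_\infty$ such that, with probability tending to one,*

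$$\inf_{\lambda>0}\|\hat\psi_\lambda-\psi\|\ge c'n^{-1/3}.$$

On these laws one pass attains $n^{-\nu}\le n^{-2/5}$. For the minimizer, a large penalty leaves confounding uncorrected, while a small penalty lets the head absorb residuals by memorizing observations.

## 7 Conclusion

Under overlap and smoothness in the dose, a multiscale varying coefficient head on fixed features is doubly robust after one pass of SGD. Its plug-in curve is minimax over $\mathcal P_n$, up to a logarithm in one boundary case. Separate heads, concatenation and exact minimization each fail in the settings of Section 6. The positive results do not cover repeated passes, or a head whose own input features move substantially during training.

## References

- Angelopoulos, Jordan and Tibshirani (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.
- Balakrishnan, Kennedy and Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
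- Bonvini and Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.
- Bruns-Smith, Dukes, Feller and Ogburn (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.
- Cesa-Bianchi, Long and Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
- Chizat, Oyallon and Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dieuleveut and Bach (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*
- Gu, Yin, Cai and Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Han and Ding (2026). Imputation is all you need. arXiv:2609.38692.
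- Jin and Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kennedy, Ma, McHugh and Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B*.
- Kim, Kern, Goldwasser, Kreuter and Reingold (2022). Universal adaptability. *PNAS*.
- Kim and Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
- Lei and Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Newey and Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Ng (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
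- Nie, Ye, Liu and Nicolae (2021). VCNet and functional targeted regularization for learning causal effects of continuous treatments. *ICLR*.
- Nitsche and Schatz (1974). Interior estimates for Ritz-Galerkin methods. *Math. Comp.*
- Polyak and Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- Robins, Sued, Lei-Gomez and Rotnitzky (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.*
- Schumaker (2007). *Spline Functions: Basic Theory*. Cambridge University Press.
- Schwab, Linhardt, Bauer, Buhmann and Karlen (2020). Learning counterfactual representations for estimating individual dose-response curves. *AAAI*.
- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
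- van der Laan and Lendle (2014). Online targeted learning. U.C. Berkeley Biostatistics working paper.
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Technical Proofs

### A.1 Notations and Definitions

Let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j$, acting on the variable $t$. Put $Q_j=\Pi_j-\Pi_{j-1}$ and $R_j=I-\Pi_j$, so that $R_{-1}=I$. For a parameter $B$, let $B^{>j}$ keep only the levels above $j$. Then $R_jSB=SB^{>j}$.

We use three standard facts about splines (Schumaker, 2007). They hold for $j\ge0$, with constants depending only on $s$.

- **(S1)** $\|R_jg\|\lesssim2^{-js}\|g^{(s)}\|$ for $g$ in the Sobolev space $H^s[0,1]$.
- **(S2)** $\|g\|_\infty\lesssim2^{j/2}\|g\|$ for $g\in\mathcal S_j$. Hence $\sum_k\varphi_{jk}(t)^2\lesssim2^j$.
- **(S3)** The B-splines $b_k$ of $\mathcal S_j$ have supports of length $O(2^{-j})$ with bounded overlap. They satisfy $\|b_k^{(l)}\|_\infty\lesssim2^{jl}$ for $l\le s$, and $\|\sum_ka_kb_k\|^2\asymp2^{-j}\sum_ka_k^2$.

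By (S2), the constant $c_0$ exists and

$$\|\phi(v)^{>j}\|\lesssim2^{-js}\quad\text{for all }v\text{ and }j\ge-1.\tag{4}$$

If $\mathsf K$ is the integral operator of the kernel $\langle z(x),z(x')\rangle$ on $L^2(P_X)$, then $D_N(g)=\|(I+N\mathsf K)^{-1/2}g\|$. So $D_N$ is a Hilbert norm, and $D_{c_0N}\lesssim D_N$. Writing $g=(g-\langle\theta,z\rangle)+\langle\theta,z\rangle$ and applying Cauchy–Schwarz gives

$$|\mathbb E[g\rho]|\le D_N(g)\big(\|\rho\|^2+N\|\mathbb E[\rho z]\|^2\big)^{1/2},\qquad g,\rho\in L^2(P_X).\tag{5}$$

Finally, define

$$\Sigma(a)=\sum_{j=0}^J2^{-js}n_j^{-a}=n^{-\nu}\sum_{j=0}^Jn_j^{\nu-a}.$$

Since $n_J\asymp1$, we have $\Sigma(a)\asymp n^{-\min(a,\nu)}$ for $a\ne\nu$, and $\Sigma(\nu)\asymp n^{-\nu}\log n$. Both $n_j^{-\alpha}$ and $n_j^{-\beta}$ are nondecreasing in $j$. Chebyshev's sum inequality therefore gives

$$\Sigma(\alpha)\Sigma(\beta)\le\Sigma(0)\Sigma(\alpha+\beta)\le2\Sigma(\alpha+\beta).\tag{6}$$

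### A.2 Useful Lemmas

**Lemma 1.** *Let $S_i$ be linear maps of norm at most one between Hilbert spaces. Let $B_1=0$, $e_i=y_i-S_iB_i$ and $B_{i+1}=B_i+S_i^*e_i$. For every $m$ and $U$,*

$$\sum_{i\le m}\|e_i\|^2+\|B_{m+1}\|^2\le4\Big(\sum_{i\le m}\|y_i-S_iU\|^2+\|U\|^2\Big).$$

**Lemma 2.** *Under Assumption 1, for $0\le l\le j$ and $\rho\in L^2(dt\,dP_X)$,*

$$\|R_j(wQ_l\rho)\|\lesssim2^{-l}\,2^{-(j-l)s}\|Q_l\rho\|.$$

The next lemma is the main estimate. We apply it once to the bias and once to the implicit weights.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $m\le n$, and let $e_i$ follow (3) with any square integrable targets $y_i$. For $-1\le l<J$ put*

$$\eta_l^2=\inf_U\frac1n\Big(\sum_{i\le m}\|R_ly_i-SU\|^2+\|U\|^2\Big).$$

*Then*

$$\Big\|\frac1n\sum_{i\le m}\mathbb E_Xe_i\Big\|\lesssim\min\Big\{\eta_{-1},\ \sum_{j=0}^Jn_j^{-\beta}\,2^{-js}\max_{-1\le l<j}2^{ls}\eta_l\Big\}.$$

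For the lower bounds, put $\ell(t)=t-1/2$ and take $2M$ distinct points $x_k,x_k'$. Given $p\in[1/2,1]^M$ and small $\delta_1,\delta_2>0$, define a law $P_p$ with $Y\in\{-1,1\}$ as follows.

| Point | Probability | $\pi(t\mid x)$ | $\mu(t,x)$ |
|---|---|---|---|
| $x_k$ | $p_k/M$ | $1+\delta_2\ell(t)/p_k$ | $\delta_1/(p_k+\delta_2\ell(t))$ |
| $x_k'$ | $(1-p_k)/M$ | $1$ | $0$ |

**Lemma 4.** *Let $\epsilon\in(0,1]$, $1/n\le h\le1$ and $M=\lceil2n^{1+\epsilon}h\rceil$. There is $\kappa>0$, depending only on $\epsilon$, such that for $\delta_1,\delta_2\le\kappa$ every $h$-local estimator has $\sup_p\operatorname{Risk}\ge\kappa\delta_1\delta_2-3n^{-4}$.*

### A.3 Proof of Proposition 1

Let $\Delta_i=(Y_i-\mu_i(V_i))\phi(V_i)-S^*(\mu-\mu_i)$, so that $\mathbb E_{i-1}\Delta_i=0$. Subtracting (3) from (1) gives

$$A_{i+1}-B_{i+1}=(I-S^*S)(A_i-B_i)+\Delta_i.$$

Therefore $\sum_{i\le n}(A_i-B_i)=\sum_{i\le n}G_{n-i}\Delta_i$. Since $\mu_i=\mu-e_i+S(A_i-B_i)$,

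$$\frac1n\sum_i\mathbb E_X\mu_i-\psi=\frac1n\sum_i\mathbb E_XSG_{n-i}\Delta_i-\frac1n\sum_i\mathbb E_Xe_i.\tag{7}$$

The term $\mathbb E_XSG_{n-i}\Delta_i$ equals $H_{n-i}(V_i)(Y_i-\mu_i(V_i))$ minus its conditional mean. Adding $n^{-1}\sum_i\{\mu_i(\cdot,X_i)-\mathbb E_X\mu_i\}$ to (7) proves the identity.

Next, $\langle g,\mathbb E_Xf\rangle=\langle gw,f\rangle_P$ for every $f$. Hence $\langle g,H_m(\cdot)\rangle=SG_mS^*(gw)$, and $SG_mS^*=I-(I-SS^*)^m$. ∎

### A.4 Proof of Theorem 1

**Bounds on the weights.** We have $0\preceq SS^*\preceq I$. Summing the last claim of Proposition 1 over an orthonormal basis of $\mathcal S_J$ gives

$$\mathbb E\|H_m(V)\|^2\le\sum_{j,k}\|\varphi_{jk}w\|_P^2\le cL.\tag{8}$$

Now fix $v$ and run (3) with the constant target $S\phi(v)$. Its residuals are $e_i=(I-SS^*)^{i-1}S\phi(v)$, so $H_m(v)=\sum_{i\le m}\mathbb E_Xe_i$. Choosing $U=\phi(v)^{>l}$ and using (4) gives $\eta_l\lesssim2^{-ls}/\sqrt n$. By Lemma 3,

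$$\max_{m\le n}\sup_v\|H_m(v)\|\lesssim\sqrt n\,\Sigma(\beta).\tag{9}$$

**Bound on the variance term.** Let $\varepsilon_i=Y_i-\mu(V_i)$. By linearity $A_i=A_i'+A_i''$, where $A_i'$ and $A_i''$ are the SGD iterates of the head alone with labels $(\mu-f_i)(V_i)$ and $\varepsilon_i$, respectively.

Put $e_i'=\mu-f_i-SA_i'$. Apply Lemma 1 with $S_i=\langle\cdot,\phi(V_i)\rangle$ and take expectations. As $V_i$ is independent of the past,

$$\frac1n\sum_i\mathbb E\|e_i'\|_P^2\lesssim r^2,\qquad r^2:=\inf_U\frac1n\Big(\sum_i\mathbb E\|\mu-f_i-SU\|^2+\|U\|^2\Big)\lesssim1.\tag{10}$$

We claim that $\mathbb E\langle A_i'',U\rangle^2\le c\|U\|^2$ for every fixed $U$. This holds for $i=1$. Suppose it holds for $i$, and write $\phi_i=\phi(V_i)$. Since $\varepsilon_i$ is conditionally centered and $\|\phi_i\|\le1$,

$$\mathbb E\langle A_{i+1}'',U\rangle^2\le c\,\mathbb E\|U-\langle\phi_i,U\rangle\phi_i\|^2+c\,\mathbb E\langle\phi_i,U\rangle^2\le c\|U\|^2.$$

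Now decompose

$$Y_i-\mu_i(V_i)=e_i'(V_i)+\{\varepsilon_i-\langle A_i'',\phi_i\rangle\}.$$

The term in braces has second moment at most $2c$ given $V_i$, and we pair it with (8). We pair the first term with (9) and (10). Also $\mathbb E\|\mu_i(\cdot,X_i)\|^2\lesssim1+\mathbb E\|e_i'\|_P^2$. Orthogonality of martingale differences and $L/n\asymp n^{-2\nu}$ give

$$\mathbb E\Big\|\frac1n\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)\Big\|^2\le\frac1{n^2}\sum_i\mathbb E\|\xi_i\|^2\lesssim n^{-2\nu}+\Sigma(\beta)^2r^2.\tag{11}$$

The same bound holds for the martingale in (7), which covers the averaged network.

**Bound on the bias term in (a).** Take $m=n$ and $y_i=\mu$. The infimum defining $\eta_l$ separates over the basis functions:

$$\eta_l^2=\sum_{j=l+1}^J\int D_{c_0n_j}\big(Q_j\mu(t,\cdot)\big)^2dt+\|R_J\mu\|^2.$$

The operator $(I+N\mathsf K)^{-1/2}$ acts only on $x$, so it commutes with $Q_j$ and $\partial_t$. For $j\ge1$, (S1) and the condition on $\partial_t^s\mu$ bound the $j$-th integral by $C2^{-2js}n_j^{-2\alpha}$. For $j=0$ the same bound follows from the condition on $\mu$. Also $\|R_J\mu\|\lesssim2^{-Js}$ and $n_J\asymp1$. Hence

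$$\eta_l\lesssim\sum_{j=l+1}^J2^{-js}n_j^{-\alpha},\qquad r=\eta_{-1}\lesssim\Sigma(\alpha).\tag{12}$$

There are three cases.

- If $\alpha<\nu$, the terms in (12) decrease geometrically. Then $\max_{l<j}2^{ls}\eta_l\lesssim n_j^{-\alpha}$, and Lemma 3 bounds the bias by $C\Sigma(\alpha+\beta)$.
- If $\alpha\ge\nu$ and $\beta=0$, the bound $\eta_{-1}$ in Lemma 3 gives the same conclusion.
- If $\alpha\ge\nu$ and $\beta>0$, replace $\alpha$ by some $\alpha'\in[0,\nu)$ with $\alpha'+\beta>\nu$. The first case gives the bound $Cn^{-\nu}$.

With (11) and (6), this yields $\operatorname{Risk}(\hat\psi)\lesssim\Sigma(\alpha+\beta)$, which is (a).

**Bound on the bias term in (b).** Lemma 3 is deterministic, so it applies to the random targets $\mu-f_i$. Let $\hat r^2=n^{-1}\sum_i\|\mu-f_i\|^2$. Taking $U=0$ and using (S1) gives $\eta_l\lesssim\min(2^{-ls},\hat r)$. The bias term is therefore at most a constant times

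$$\min\Big\{\hat r,\ n^{-\beta}\sum_{j=0}^J(2^{-js})^{-\beta/\nu}\min(2^{-js},\hat r)\Big\}.$$

For $\beta>\nu$ this is at most $\Sigma(\beta)\lesssim n^{-\nu}$. For $0<\beta<\nu$, splitting the sum at $2^{-js}=\hat r$ gives $Cn^{-\beta}\hat r^{1-\beta/\nu}$. For $\beta=0$ use the first entry of the minimum. Now apply Jensen's inequality, and use $r\le r_n\lesssim1$ in (11). ∎

### A.5 Proof of Theorems 2 and 3

The submodel $\pi\equiv1$, $\mu(t,x)=\psi(t)$ is univariate regression with $s$ bounded derivatives. It satisfies Assumption 2 because $D_N(1)\le\|\theta_0\|N^{-1/2}$. Its minimax $L^2$ risk is of order $n^{-\nu}$ (Stone, 1982).

Under $P_p$, the dose derivatives of orders $0,\dots,s$ are $O(\delta_1)$ for $\mu$ and $O(\delta_2)$ for $w-1$. Let $\kappa'$ be a sufficiently small constant.

For Theorem 2, take $\delta_1=\kappa'n^{-\alpha}$ and $\delta_2=\kappa'n^{-\beta}$. Since $D_N(g)\le\|g\|_\infty$, every $P_p$ lies in $\mathcal P_n$. Clipping an estimator to $[-1,1]$ does not increase its risk on these laws, and it makes the estimator $1$-local. Apply Lemma 4 with $h=\epsilon=1$.

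For Theorem 3(a), take $\delta_1=\kappa'M^{-\alpha}$ and $\delta_2=\kappa'M^{-\beta}$. The one-hot trunk represents any $g$ on the $2M$ support points with $\|\theta\|^2\le4M\|g\|_\infty^2$. So for $a\in[0,1/2]$,

$$D_N(g)\le\|g\|_\infty\min\{1,(4M/N)^{1/2}\}\le\|g\|_\infty(4M/N)^a.$$

Thus $P_p\in\mathcal P_\infty$. Lemma 4 gives risk $\gtrsim M^{-\gamma}\gtrsim n^{-\epsilon}(nh)^{-\gamma}$.

For (b), the estimated curve is a polynomial of fixed degree on each block. In the regression submodel take $\psi(t)=\kappa'K^{-s}\sin(2\pi Kt)$. Rescaling each block shows that its distance from all such curves is a positive constant times $K^{-s}$. Combining this with (a) at $h=\max(1/K,1/n)$ gives

$$\sup_{\mathcal P_\infty}\operatorname{Risk}\gtrsim K^{-s}+n^{-\epsilon}\min(1,K/n)^\gamma\ge n^{-s\gamma/(s+\gamma)-\epsilon}.\qquad∎$$

### A.6 Proof of Theorem 4

Condition on the training data. Let $\bar\mu$ be the mean of $\tilde\mu$ over the learner's randomness. Suppose two inputs have equal norms and equal inner products with every $V_i$. An orthogonal map fixing all $V_i$ sends one to the other, so $\bar\mu$ agrees on them.

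Let $u\in\mathbb R^d$ be the minimum norm solution of $X_i^\top u=T_i$ for $i\le n$. The least singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt n-\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Hence $\|u\|\le4\sqrt{n/d}\le2$ outside an event of probability $e^{-d/32}$.

Split a test covariate as $x=x_\parallel+x_\perp$, where $x_\parallel$ lies in the span of the $X_i$. Put

$$a=x_\parallel+tu,\qquad q=\|x_\perp\|^2+t^2(1+\|u\|^2)-2t\langle a,u\rangle.$$

Then $\langle(t,x),V_i\rangle=\langle a,X_i\rangle$ and $\|(t,x)\|^2=\|a\|^2+q$. So $\bar\mu(t,x)$ is a function of $(a,q)$ alone, and this function does not depend on $t$.

We compare the laws of $(a,q)$ at doses $t$ and $0$. The Gaussian laws of $a$ are within total variation distance $\|u\|$. Given $a$, the law of $q$ at dose $t$ is a shift of $\chi^2_{d-n}$, and the mean absolute shift is bounded by a universal constant. The $\chi^2_{d-n}$ density is unimodal with maximum $O(d^{-1/2})$, so the shift adds $O(d^{-1/2})$ in total variation.

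Therefore $|\mathbb E_X\bar\mu(t)-\mathbb E_X\bar\mu(0)|\le Cc\sqrt{n/d}$. Averaging over the data adds at most $2ce^{-d/32}$, which is of no larger order. The risk bound follows from Jensen's inequality. ∎

### A.7 Proof of Theorem 5

**The laws.** On $[-1,1]\times\{0,1\}\times\mathbb N$ let $z(x)=(1,x_1,x_2\mathbf e_{x_3})/\sqrt3$. Put $\delta=\kappa n^{-1/3}$ for a small constant $\kappa$. Let $\sigma,\zeta$ be uniform signs and let $\iota$ be uniform on $\{1,\dots,n^3\}$, all independent. Set

$$X=\big(\delta\sigma,(1-\zeta)/2,\iota\big),\qquad\pi(t\mid x)=1+x_1\ell(t),\qquad Y=1+\zeta+\sigma.$$

Then $\psi\equiv1$. On the support, $w=(1-x_1\ell)/(1-\delta^2\ell^2)$ is linear in $z$ with bounded coefficients. So the law is in $\mathcal P_\infty$ with $\alpha=0$ and $\beta=1/2$. Marginally $T$ is uniform, and $\mathbb E(\sigma\mid T)=\delta\ell(T)$.

**Reduction to weighted regression.** For $g\in\mathcal S_J$, let $|g|_\Phi$ be the norm of its coefficients in the basis $\Phi$, so that $\|g\|_\infty\le|g|_\Phi$. The fitted function has the form $a(t)+\sigma b(t)+1\{\zeta=-1\}\theta_\iota(t)$. After renaming $3\lambda$ as $\lambda$, its penalty is

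$$\lambda\Big(|a|_\Phi^2+\delta^{-2}|b|_\Phi^2+\sum_k|\theta_k|_\Phi^2\Big).$$

We work on two events of probability tending to one. First, the labels $\iota_i$ are distinct. Second, for each of the four values of $(\sigma,\zeta)$, the sum of $g(T_i)^2/n$ over those observations is comparable to $\|g\|^2$, uniformly on $\mathcal S_J$. The second follows from (S2), $L\log L=o(n)$ and the matrix Chernoff bound (Tropp, 2012).

Minimizing over each $\theta_k$ leaves a penalized regression on $(a,b)$ with weights $\omega$. The weight is $1$ if $\zeta=1$, and otherwise it is

$$\omega_\lambda(T)=\frac{n\lambda}{n\lambda+\|\Phi(T)\|^2}.$$

Here $c_0\le\|\Phi(t)\|^2\le1$, because $\mathcal S_0$ contains the constants. Also $\omega_\lambda(t)=\omega_\lambda(1-t)$, because every $\mathcal S_j$ is invariant under reflection.

The objective at zero is at most $9$. Using the observations with $\zeta=1$, and then the penalty, we get for all $\lambda$

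$$\|a\|+\|b\|\le C,\qquad\|a\|_\infty\le3/\sqrt\lambda,\qquad\|b\|_\infty\le3\delta/\sqrt\lambda,\tag{13}$$

where $C$ does not depend on $\kappa$. Each nonzero $\theta_k$ belongs to one observation $i$ and equals

$$\big(Y_i-a(T_i)-\sigma_ib(T_i)\big)\frac{\Phi(T_i)^\top\Phi(\cdot)}{n\lambda+\|\Phi(T_i)\|^2}.$$

This is $O(\sqrt L)$ by (13) and (S2). Hence $\hat\psi_\lambda=a+O(n^{-3/2})$, and it suffices to bound $\|a-1\|$ from below.

**The normal equations.** For $q\in\{1,\ell\}\subset\mathcal S_0$, stationarity in $a$ gives

$$\mathbb P_n\big[\omega q\,\{1-a+\zeta+\sigma(1-b)\}\big]=\lambda\langle a,q\rangle/c_0.$$

For $\chi\in\{\zeta,\sigma\}$ let $Z(\lambda)\in\mathbb R^L$ have entries $(\mathbb P_n-P)[\omega q\chi\varphi_{jk}]$. Then

$$\mathbb E\|Z(\infty)\|\le\sqrt{L/n},\qquad\mathbb E\|Z'(\lambda)\|\le\sqrt{L/n}\,\frac n{(n\lambda+c_0)^2}.$$

Integrating over $\lambda$ gives $\sup_\lambda\|Z(\lambda)\|=O_p(n^{-\nu})$. This is $o_p(n^{-1/3})$ because $s\ge2$. By (13) and the norm comparison, uniformly in $\lambda$,

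$$\Big|\frac12\int q(1-\omega_\lambda)+\frac\delta2\int q\,\ell\,(1+\omega_\lambda)(1-b)-\frac\lambda{c_0}\langle a,q\rangle\Big|\le C\|a-1\|+o_p(n^{-1/3}).\tag{14}$$

**Three ranges of $\lambda$.**

- If $\lambda\le n^{-2/3}$, take $q=1$. The first term of (14) is at least $c_0n^{-1/3}/4$. The second is $O(\kappa n^{-1/3})$ and the third is $O(n^{-2/3})$. For small $\kappa$ we obtain $\|a-1\|\gtrsim n^{-1/3}$.
- If $n^{-2/3}<\lambda\le36$, take $q=\ell$. The first term vanishes by symmetry. By (13), $\|b\|_\infty\le3\kappa\le1/2$, so the second term is at least $\delta/48$. The third is $O(\|a-1\|)$ because $\langle1,\ell\rangle=0$. Again $\|a-1\|\gtrsim n^{-1/3}$.
- If $\lambda>36$, then (13) gives $\|a-1\|\ge1/2$. ∎

### A.8 Proof of Lemma 1

Let $d_i=y_i-S_iU$, so that $S_i(B_i-U)=d_i-e_i$. Since $\|S_i^*e_i\|\le\|e_i\|$,

$$\|B_{i+1}-U\|^2-\|B_i-U\|^2\le2\langle e_i,d_i\rangle-\|e_i\|^2\le2\|d_i\|^2-\tfrac12\|e_i\|^2.$$

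Sum over $i$ and use $\|B_{m+1}\|^2\le2\|B_{m+1}-U\|^2+2\|U\|^2$. ∎

### A.9 Proof of Lemma 2

Fix $x$ and expand $Q_l\rho(\cdot,x)=\sum_ka_kb_k$ in the B-splines of $\mathcal S_l$. Choose $t_k$ in the support of $b_k$. The spline $\sum_ka_kw(t_k,x)b_k$ is annihilated by $R_j$, so we may replace $wQ_l\rho$ by

$$g=\sum_ka_k\{w(\cdot,x)-w(t_k,x)\}b_k.$$

The factor in braces is $O(2^{-l})$ on the support of $b_k$ and has bounded derivatives. By the Leibniz rule and (S3), $\|g^{(s)}\|\lesssim2^{l(s-1)}\|Q_l\rho(\cdot,x)\|$. Apply (S1), square, and integrate over $x$. ∎

### A.10 Proof of Lemma 3

Put $\rho_i=\pi e_i$. Let $S_0^*$ be the adjoint of $S$ for the inner product of $L^2(dt\,dP_X)$. Then (3) reads

$$w\rho_i=y_i-SB_i,\qquad B_{i+1}=B_i+S_0^*\rho_i.$$

For $-1\le j<J$ define the energy above level $j$ by

$$\tau_j^2=\frac1n\Big(\sum_{i\le m}\|R_j\rho_i\|^2+\|B_{m+1}^{>j}\|^2\Big).$$

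**The fine levels perform their own descent.** On the range of $R_j$, let $W=R_jwR_j$. Its spectrum lies in $[1/c,c]$. Applying $R_j$ to the recursion gives

$$WR_j\rho_i=\big\{R_jy_i-R_j(w\Pi_j\rho_i)\big\}-SB_i^{>j},\qquad B_{i+1}^{>j}=B_i^{>j}+S_0^*R_j\rho_i.\tag{15}$$

Equip the range of $R_j$ with the inner product $\langle e,W^{-1}e'\rangle$, and restrict $S$ to the levels above $j$. Its adjoint is then $S_0^*W^{-1}$. Its norm is at most one, because

$$\langle e,W^{-1}e\rangle=\sup_{\rho=R_j\rho}\{2\langle e,\rho\rangle-\langle\rho,w\rho\rangle\}\le\langle e,\pi e\rangle=\|e\|_P^2.$$

So (15) is a recursion of the form in Lemma 1, with residuals $WR_j\rho_i$ and with the targets in braces.

By orthogonality, the infimum defining $\eta_j$ may be restricted to $U=U^{>j}$. Write $\Pi_j=\sum_{l=0}^jQ_l$ and note that $\|Q_l\rho_i\|\le\|R_{l-1}\rho_i\|$. Lemma 1, Minkowski's inequality and Lemma 2 give

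$$\tau_j\le C\eta_j+C\sum_{l=0}^j2^{-l}\,2^{-(j-l)s}\tau_{l-1}.$$

With $u_j=2^{js}\tau_j$, this becomes $u_j\le C2^{js}\eta_j+C\sum_{l=0}^j2^{-l}u_{l-1}$. Since $\prod_l(1+C2^{-l})<\infty$, the discrete Gronwall inequality yields

$$\tau_j\lesssim2^{-js}\max_{-1\le l\le j}2^{ls}\eta_l.\tag{16}$$

**Each level is balanced against the inverse propensity.** Let $\bar\rho=n^{-1}\sum_{i\le m}\rho_i$. The curve to be bounded is

$$\mathbb E_X(w\bar\rho)=\sum_{j=0}^J\mathbb E_X(wQ_j\bar\rho)+\mathbb E_X(wR_J\bar\rho).$$

Its norm is at most $c\tau_{-1}\lesssim\eta_{-1}$, which is the first bound.

For the second bound, note that $B_{m+1}=nS_0^*\bar\rho$. The squared norm of level $j$ of $B_{m+1}$ is therefore

$$n\cdot c_0n_j\int\big\|\mathbb E[Q_j\bar\rho(t,X)z(X)]\big\|^2dt.$$

Apply (5) at each $t$ with $g=w(t,\cdot)$ and $N=c_0n_j$. Squaring and integrating over $t$ gives

$$\|\mathbb E_X(wQ_j\bar\rho)\|\le\sup_tD_{c_0n_j}(w(t,\cdot))\;\tau_{j-1}\lesssim n_j^{-\beta}\tau_{j-1}.$$

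Finally, $\|\mathbb E_X(wR_J\bar\rho)\|\le c\tau_{J-1}\lesssim n_J^{-\beta}\tau_{J-1}$, since $n_J\asymp1$. Sum over $j$ and use (16). ∎

### A.11 Proof of Lemma 4

Let $m=\lceil7/\epsilon\rceil$. A divided difference of order $m+1$ on $[1/2,1]$ annihilates polynomials of degree at most $m$, but not $1/p$. Normalize its positive and negative parts to get probability measures $\Lambda_0,\Lambda_1$. They have equal moments up to order $m$ and different means of $1/p$. Let $\mathbb E^{(b)}$ denote expectation when the $p_k$ are i.i.d. from $\Lambda_b$ and the data come from $P_p$. Then

$$\mathbb E^{(b)}\psi(t)=\delta_1-\delta_1\delta_2\,\ell(t)\int\frac{d\Lambda_b(p)}{p+\delta_2\ell(t)}.$$

So $\|\mathbb E^{(0)}\psi-\mathbb E^{(1)}\psi\|\ge2\kappa\delta_1\delta_2$ if $\kappa$ is small enough.

The density of an observation is $(p_k+\delta_2\ell(t)+y\delta_1)/(2M)$ at $x_k$, and $(1-p_k)/(2M)$ at $x_k'$. Hence the joint law of the pair index $k$ and the dose does not depend on $p$. Given the index and the dose, the law of the observation is affine in $p_k$.

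Fix $t$ and consider one summand $F_i(t,X_i)$. For an estimator of the form $\mathbb E_XF_1$, use the covariate of a fresh observation in place of $X_i$. Condition on all pair indices and doses. The probability that some index occurs at least $m$ times among the sample doses in $I_t$ is at most

$$M(2nh/M)^m\le3n^2\,n^{-\epsilon m}\le3n^{-5}.$$

Otherwise the summand involves at most $m$ observations with any one index. Its conditional mean is then a polynomial of degree at most $m$ in each $p_k$, so it has the same expectation under both priors. Since $|F_i|\le n$, the estimator $\tilde\psi$ satisfies $\|\mathbb E^{(0)}\tilde\psi-\mathbb E^{(1)}\tilde\psi\|\le6n^{-4}$. Jensen's inequality and the triangle inequality now give

$$\max_b\mathbb E^{(b)}\|\tilde\psi-\psi\|\ge\kappa\delta_1\delta_2-3n^{-4}.\qquad∎$$

## B Additional Results

We transfer Theorem 1(a) to deep VCNets using the lazy scaling of Chizat et al. (2019). Let $F_\theta(x)$ be a network whose gradient in $\theta$ is $\Lambda$-Lipschitz on the unit ball around $\theta_*$, uniformly in $x$. Suppose $z(x)=\nabla F_{\theta_*}(x)$ has norm at most one. Define

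$$\tilde\mu_A(t,x)=\Gamma\big\{F_{\theta_*+A\Phi(t)/\Gamma}(x)-F_{\theta_*}(x)\big\}.$$

Train it from $\tilde A_1=0$ by $\tilde A_{i+1}=\tilde A_i+(Y_i-\tilde\mu_{\tilde A_i}(V_i))\nabla_A\tilde\mu_{\tilde A_i}(V_i)$.

**Proposition 2.** *Under Assumption 1, if $\Gamma\ge(1+\Lambda)n^3$, the curve $n^{-1}\sum_i\tilde\mu_{\tilde A_i}(\cdot,X_i)$ differs uniformly by $O_p(1/n)$ from (2) with trunk $z$ and $f_i=0$. If Assumption 2 also holds, it attains the rates of Theorem 1(a) in probability.*

*Proof.* Let $R=1+2(\sum_iY_i^2)^{1/2}=O_p(\sqrt n)$, and work on the event $2R\le n$. Lemma 1 gives $\|A_i\|\le R-1$. For $\|A\|\le R$,

$$|\tilde\mu_A-SA|\le\Lambda R^2/\Gamma,\qquad\|\nabla_A\tilde\mu_A-\phi\|\le\Lambda R/\Gamma\le1.$$

At such $A$, the nonlinear and linear updates therefore differ by at most $4\Lambda R^2/\Gamma$. The linear update is $1$-Lipschitz in $A$. By induction,

$$\|\tilde A_i-A_i\|\le4(i-1)\Lambda R^2/\Gamma\le4R^2/n^2\le1,$$

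which also keeps $\|\tilde A_i\|\le R$. Hence all predictions differ by $O_p(1/n)$. ∎
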